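\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\Q{\mathcal{Q}}
\def\R{\mathbb{R}}
\def\He{\mathrm{He}}

\begin{document}

\title{On the best attainable accuracy of Edgeworth-type approximations to posterior densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The formal Edgeworth expansion of a scalar posterior density, truncated to have nominal error $n^{-k/2}$, is a normal density times a polynomial of degree at most $3(k-1)$. We ask how far such approximations can be improved. Suppose that the posterior is smooth, has negligible tails, and has skewness of exact order $n^{-1/2}$. Then the smallest error attainable with a polynomial of fixed degree $D$, over all centers and scales, has exact order $n^{-(D+3)/6}$, and we identify the constant. The Edgeworth rate therefore cannot be improved at its own degree. When $D$ is not a multiple of three, however, the optimal rate requires moving the center away from the posterior mean by order $n^{-1/6}$ posterior standard deviations. Dropping the skewness condition, we show for regular models with independent and identically distributed data that no smooth prior or parametrization gives an error of smaller order than $n^{-(D+3)/3}$, unless the third derivative of the loglikelihood vanishes almost surely at the true parameter. Finally, we construct a regular model that attains this bound at every interior parameter value. In that model the formal Edgeworth expansion has error of exact order $n^{-k}$ in probability.
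\end{abstract}

\section{Introduction}

The classical refinements of the Bernstein--von Mises theorem multiply a normal density by a polynomial. They differ in where the normal density is centered, how it is scaled, and how the coefficients are computed. \citet{KK} study the formal Edgeworth expansion, which uses the posterior mean, standard deviation and cumulants. They give the error bound $O(n^{-k/2})$ for a truncation of degree at most $3(k-1)$. They also argue that the posterior mean is the appropriate center, and they attribute the weaker numerical performance of the expansion of \citet{Weng} to its use of the maximum likelihood estimate and its standard error.

This raises two questions. First, for a polynomial of given degree, is the posterior mean the best center, and what is the smallest possible error? Second, posterior cumulants change with the prior and the parametrization. How much faster can the expansion become when these are chosen well, or when the model itself is favorable?

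We answer both questions for a scalar parameter and a fixed degree $D$, under the smoothness and tail conditions of \S~\ref{sec:conditions}. The results hold in the uniform norm for densities, in total variation, and in the uniform norm for distribution functions.

When the posterior skewness has exact order $n^{-1/2}$, Theorem~\ref{thm:best} gives the smallest error up to a factor $1+o(1)$. Its order is $n^{-(D+3)/6}$, which equals $n^{-k/2}$ at $D=3(k-1)$. At conventional centers and scales the rate improves only at every third degree. At the best center and scale it improves at every degree. For instance, a normal density times a positive quadratic attains $n^{-5/6}$, whereas no quadratic improves on $n^{-1/2}$ if the normal factor has the posterior mean and variance. Unless $3$ divides $D$, every rate-optimal center lies at distance of order $n^{-2/3}$ from the posterior mean on the scale of the parameter. This is much larger than the usual $O(n^{-1})$ distance between the posterior mean and the maximum likelihood estimate.

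Theorem~\ref{thm:barrier} removes the skewness condition for independent and identically distributed data. Provided that the third derivative of the loglikelihood at the true value is not almost surely zero, the exponent can at most be doubled. Theorem~\ref{thm:model} constructs a model in which it is doubled, simultaneously for all degrees and all interior parameter values, and in which the formal Edgeworth expansion attains the doubled rate.

\section{Background}

\subsection{Posterior Approximations and Their Accuracy}

Expansions about the maximum likelihood estimate were established by \citet{Johnson}, and \citet{Weng} obtained a Hermite series about that center from Stein's identity. More recently, \citet{Fischer} gave normal approximation bounds of the correct order in exponential families, centering at the mode or the maximum likelihood estimate. \citet{Katsevich} found the leading term of the total variation error of the Laplace approximation, and hence a lower bound. Higher-order constructions include those of \citet{Durante}, \citet{Pozza}, \citet{MaYu} and \citet{KatKat}. These papers analyze specified approximations. We know of no earlier determination of the best rate over all centers, scales and polynomials of a given positive degree.

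Neither of the freedoms studied here is new. Normal densities with polynomial factors and adjustable standardization are used by \citet{Gallant} for density estimation, and \citet{Freude} adjusts the standardization of a Hermite series numerically to obtain positivity and unimodality. Reparametrizing to remove the cubic term of a loglikelihood goes back to \citet{Anscombe}; see also \citet{Sprott} and \citet{Hougaard}. Our lower bounds use an elementary form of the principle behind the power sum method of \citet{Turan}, namely that $d$ consecutive power sums of $d$ nonzero numbers cannot all vanish.

\subsection{The Class of Approximations}

Let $p_n(\theta)\propto\pi(\theta)\exp\{\ell_n(\theta)\}$ be the posterior density, extended by zero outside the parameter space. Denote its mean and standard deviation by $\theta_0$ and $\sigma$. Let $\bar f_n$ be the density of $\vartheta=(\theta-\theta_0)/\sigma$, and let $\kappa_j$ be the cumulants of $\vartheta$. With $\phi$ the standard normal density and $\He_j$ the monic Hermite polynomials, the formal Edgeworth expansion is
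\begin{equation}\label{eq:edge}
e_{k,n}(\vartheta)=\phi(\vartheta)\sum_{m\ge0}\frac1{m!}
\sum_{\substack{j_1,\dots,j_m\ge3\\ \sum(j_i-2)<k}}
\He_{j_1+\dots+j_m}(\vartheta)\prod_{i=1}^m\frac{\kappa_{j_i}}{j_i!},\qquad k\ge1 .
\end{equation}

Let $\Q_D$ consist of the functions $P(\vartheta)\phi\{(\vartheta-\mu)/\tau\}$, where $P$ is a real polynomial of degree at most $D$, $\mu\in\R$ and $\tau>0$. We call $\mu$ the center and $\tau$ the scale. The class is invariant under affine changes of variable, and $e_{k,n}\in\Q_{3(k-1)}$.

Throughout, $\|\cdot\|$ is a fixed one of the $L^p(\R)$ norms, $1\le p\le\infty$, or the Kolmogorov norm $\|u\|=\sup_t|\int_{-\infty}^tu|$. The quantity of interest is
\[
\Delta_{D,n}=\inf_{q\in\Q_D}\|\bar f_n-q\| .
\]
The infimum is taken for each sample, so the center, scale and coefficients may depend on the data in any way.

\subsection{Regularity Conditions}\label{sec:conditions}

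Fix a compact interval $U$ with an interior point $\theta_*$. For a deterministic sequence of samples we assume the following.
\begin{itemize}
\item[(A1)] The functions $\log\pi$ and $\ell_n$ are infinitely differentiable on $U$, and $\sup_U|\ell_n^{(j)}|=O(n)$ for each $j\ge1$. Moreover $\ell_n'(\theta_*)=o(n)$ and $\limsup_n\sup_U\ell_n''/n<0$.
\item[(A2)] For every $N$, $\ \sup_{\theta\notin U}p_n(\theta)+\int_{U^c}(1+|\theta|)^Np_n(\theta)\,d\theta=O(n^{-N})$.
\end{itemize}
The samples need not be nested, and $n$ may run through a subsequence.

For independent observations distributed as $X$, write $\ell_n(\theta)=\sum_{i\le n}\ell(\theta;X_i)$ and $\nu_j=E\,\ell^{(j)}(\theta_*;X)$. The corresponding condition is as follows.
\begin{itemize}
\item[(B)] The functions $\log\pi$ and $\ell(\cdot\,;X)$ are infinitely differentiable on $U$, and for each $j\ge1$, $E\sup_U|\ell^{(j)}(\theta;X)|^2<\infty$. Moreover $\nu_1=0$, $E\,\ell''(\theta;X)<0$ on $U$, and (A2) holds almost surely.
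\end{itemize}
Under (B), the uniform strong law of large numbers gives (A1) almost surely. Conditions (A1) and (A2) consist of countably many bounds and limits. By Egorov's theorem they hold uniformly on an event of probability arbitrarily close to one. We call such an event \emph{regular}. Any selection of one sample of each size from a regular event satisfies (A1) and (A2), so deterministic order bounds hold uniformly on it.

\section{Main results}

We first express the approximation error through the coefficients of a power series. We then solve the resulting algebraic problem in the skewed case, prove the general lower bound, and construct a model that attains it.

\subsection{Reduction to Power Series}

Assume (A1) and (A2). For large $n$, the density $p_n$ has a unique maximizer $\tilde\theta$ in $U$, and $\tilde\theta\to\theta_*$. Put $s=\{-(\log p_n)''(\tilde\theta)\}^{-1/2}\asymp n^{-1/2}$, and let $f_n$ be the posterior density of $x=(\theta-\tilde\theta)/s$. Set $c_n=f_n(0)/\phi(0)$ and
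\begin{equation}\label{eq:aj}
a_j=s^j(\log p_n)^{(j)}(\tilde\theta)/j!=O(n^{-(j-2)/2}),\qquad j\ge3 .
\end{equation}
In the variable $x$, the members of $\Q_D$ are the functions $\psi P$ with $\deg P\le D$ and
\[
\psi(x)=\phi(x)\exp(-a_1x-a_2x^2),\qquad a_1\in\R,\quad a_2>-1/2 .
\]
Thus $a_1$ and $a_2$ are free, while $a_3,a_4,\dots$ are determined by the posterior. Define $h_j$ by the formal identity
\[
\sum_{j\ge0}h_jx^j=\exp\Big(\sum_{j\ge1}a_jx^j\Big).
\]
If $(a_1,a_2)\to0$, then $\|(\psi-\phi)x^j\|\to0$ for each $j$. Hence, uniformly over polynomials $W=\sum_{j\le m}W_jx^j$ with $m$ fixed,
\begin{equation}\label{eq:norm}
\|\psi W\|=\{1+o(1)\}\|\phi W\|\asymp\max_j|W_j| .
\end{equation}

Call a positive sequence $r=r_n\to0$ \emph{admissible} if $n^{-1/3}=O(r)$ and $a_j=O(r^j)$ for each $j\ge3$. By \eqref{eq:aj}, $r=n^{-1/6}$ is always admissible.

\begin{lemma}\label{lem:expand}
Assume (A1) and (A2). Let $r$ be admissible, $a_1=O(r)$ and $a_2=O(r^2)$. For fixed $m,N\ge0$, the function $u_n=f_n-c_n\psi\sum_{j\le m}h_jx^j$ satisfies
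\[
\sup|u_n|+\int(1+|x|)^N|u_n(x)|\,dx=O(r^{m+1}).
\]
In particular $\|u_n\|=O(r^{m+1})$. Also $c_n\to1$.
\end{lemma}

\begin{proof}
On $[-1,1]$ we have $f_n/(c_n\phi)\to1$ uniformly, so $c_n=O(1)$. Put $L=\log(1/r)=O(\log n)$ and $G(x)=\sum_{j=1}^{m+2}a_jx^j$. By Taylor's theorem,
\[
f_n(x)=c_n\psi(x)\exp\{G(x)+O(n^{-(m+1)/2}|x|^{m+3})\},\qquad |x|\le L .
\]
The polynomial $G$ is bounded on the complex disc $|x|\le1/r$, uniformly in $n$. Cauchy's estimates give $h_j=O(r^j)$ for $j\le m$, and $e^{G(x)}-\sum_{j\le m}h_jx^j=O(|rx|^{m+1})$ for $|x|\le L$. Since $\psi/\phi$ is bounded there and $n^{-1/2}=O(r)$,
\[
|u_n(x)|\le Cr^{m+1}(1+|x|)^{m+3}\phi(x),\qquad|x|\le L .
\]

The curvature condition in (A1) gives $f_n(x)\le Ce^{-\gamma x^2}$ for some $\gamma>0$ whenever $\tilde\theta+sx\in U$. The function subtracted from $f_n$ satisfies a bound of this form on all of $\R$. On $|x|>L$ these bounds contribute $O(e^{-\gamma L^2/2})$, which is smaller than every power of $r$. By (A2), so is the contribution of $f_n$ from outside $U$. Taking $m=0$ and integrating gives $c_n\to1$.
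\end{proof}

With $a_1=a_2=0$, $r=n^{-1/6}$ and $m=3$, the lemma approximates $f_n$ by $c_n\phi(x)(1+a_3x^3)$. Computing the moments of order at most three gives
\begin{equation}\label{eq:moments}
\frac{\theta_0-\tilde\theta}{s}=O(n^{-1/2}),\qquad \frac{\sigma}{s}=1+O(n^{-2/3}),\qquad\kappa_3=6a_3+O(n^{-2/3}).
\end{equation}
Passing from $\vartheta$ to $x$ therefore multiplies all errors by a common factor $1+o(1)$, and we may work with $f_n$. If $(a_1,a_2)\to0$, the center and scale in the variable $\vartheta$ satisfy
\begin{equation}\label{eq:center}
\mu=-a_1\{1+o(1)\}+O(n^{-1/2}),\qquad\tau-1=-a_2\{1+o(1)\}+O(n^{-2/3}).
\end{equation}

For a complex polynomial $P(y)=\sum_{i=0}^db_iy^i$ with $b_0=1$, write $\log P(y)=\sum_{j\ge1}\lambda_j(P)y^j$. Each $\lambda_j$ is a polynomial in $b_1,\dots,b_j$, and conversely. Comparing coefficients in $P\cdot(\log P)'=P'$ gives Newton's identities
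\begin{equation}\label{eq:newton}
\sum_{i=0}^d(j-i)\,b_i\,\lambda_{j-i}=0,\qquad j>d .
\end{equation}

\begin{lemma}\label{lem:power}
Let $P$ be a complex polynomial of degree at most $D$ with $P(0)=1$.
\begin{itemize}
\item[(a)] If $D$ consecutive terms of $\lambda_1,\lambda_2,\dots$ vanish, then $P=1$.
\item[(b)] There is a constant $K_D$ such that $\max(|\lambda_1|,|\lambda_2|^{1/2})\le K_D\max_{3\le j\le D+2}|\lambda_j|^{1/j}$, an empty maximum being zero.
\end{itemize}
\end{lemma}

\begin{proof}
If $P$ has exact degree $d\ge1$, the recurrence \eqref{eq:newton} can be run in both directions. Then $d$ consecutive zeros force every $\lambda_j$ to vanish, which is impossible. This proves (a).

If (b) failed, rescaling $y$ would give a sequence of polynomials for which the left side equals $1$ and the maximum on the right tends to $0$. Their coefficients would be bounded, and any limit polynomial would contradict (a).
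\end{proof}

The next lemma shows that a good approximation must reproduce the numbers $a_j$ as the logarithmic coefficients of its polynomial factor.

\begin{lemma}\label{lem:match}
Assume (A1) and (A2). Let $r$ be admissible, and let $q_n=\psi P\in\Q_D$ have error $\eta=\|f_n-q_n\|=O(r^{D+3})$. Then $a_1=O(r)$, $a_2=O(r^2)$ and $P(0)\to1$. The polynomials $\tilde P(y)=P(y/r)/P(0)$ have bounded coefficients, and for all fixed $j$ and $N$,
\begin{equation}\label{eq:match}
\lambda_j(\tilde P)=a_jr^{-j}+O(\eta r^{-j}+r^N).
\end{equation}
\end{lemma}

\begin{proof}
We first show that $(a_1,a_2)\to0$. Lemma~\ref{lem:expand} gives $\|f_n-\phi\|\to0$, so $\|q_n-\phi\|\to0$. The derivative of $q_n/\phi$ is identically zero or has at most $D+1$ zeros. Thus $q_n-\phi$ changes sign at most $D+2$ times, and its $L^1$ norm is at most $2(D+3)$ times its Kolmogorov norm. For each of our norms, every subsequence therefore has a further subsequence along which
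\begin{equation}\label{eq:ae}
P(x)\exp(-a_1x-a_2x^2)\to1\quad\text{for almost every }x .
\end{equation}

Suppose that $|(a_1,a_2)|\to\infty$ along such a subsequence, with limiting direction $(v_1,v_2)$. Choose $D+2$ points $x_i$ at which \eqref{eq:ae} holds and the values $v_1x_i+v_2x_i^2$ are distinct. One of the numbers $|P(x_i)|$ is then of larger order than all the others. This contradicts the identity $\sum_iP(x_i)/\prod_{k\ne i}(x_i-x_k)=0$, valid when $\deg P\le D$. So $(a_1,a_2)$ is bounded. At a limit point $(v_1,v_2)$, \eqref{eq:ae} and Lagrange interpolation show that $\exp(v_1x+v_2x^2)$ is a polynomial. Hence $(a_1,a_2)\to0$ and $P\to1$ coefficientwise.

The sequence $R=\max(|a_1|,|a_2|^{1/2},r)$ is therefore admissible. For fixed $m\ge D$, Lemma~\ref{lem:expand} and \eqref{eq:norm} show that the coefficients of $P-c_n\sum_{j\le m}h_jx^j$ are $O(\eta+R^{m+1})$. Both polynomials tend to $1$, so taking formal logarithms gives
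\begin{equation}\label{eq:logs}
\lambda_j\{P/P(0)\}=a_j+O(\eta+R^{m+1}),\qquad1\le j\le m .
\end{equation}
For $m=D+2$ the remainder is $O(R^{D+3})=o(R^j)$. Lemma~\ref{lem:power}(b) now yields $\max(|a_1|,|a_2|^{1/2})=O(r)+o(R)$, so $R=O(r)$. Taking $m$ large in \eqref{eq:logs} proves \eqref{eq:match}. In particular $\lambda_1(\tilde P),\dots,\lambda_D(\tilde P)$ are bounded, and so are the coefficients of $\tilde P$.
\end{proof}

\subsection{The best approximation to a skewed posterior}

Define polynomials $H_j(A,B)$ and a set $S_D$ by
\[
\exp(Ay+By^2+y^3)=\sum_{j\ge0}H_j(A,B)y^j,\qquad S_D=\{(A,B)\in\R^2:H_{D+1}=H_{D+2}=0\},
\]
with $H_j=0$ for $j<0$. Differentiating the generating function gives
\begin{equation}\label{eq:rec}
jH_j=AH_{j-1}+2BH_{j-2}+3H_{j-3},\qquad\partial_AH_j=H_{j-1},\qquad\partial_BH_j=H_{j-2}.
\end{equation}

\begin{lemma}\label{lem:S}
For every $D\ge0$, the set $S_D$ is finite and nonempty. At each of its points the following hold.
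\begin{itemize}
\item[(a)] $H_D\ne0$ and $H_{D+3}\ne0$, and the Jacobian determinant of $(H_{D+1},H_{D+2})$ equals $H_D^2$.
\item[(b)] If $D$ is even, then $P_*(y)=\sum_{j\le D}H_jy^j$ is positive on $\R$.
\item[(c)] If $3$ does not divide $D$, then $A\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
If $H_D=H_{D+1}=H_{D+2}=0$, running the recurrence in \eqref{eq:rec} backwards gives $H_0=0$, which is false. So on $S_D$ we have $H_D\neq0$ and $H_{D+3}=3H_D/(D+3)\ne0$. The Jacobian determinant is $H_D^2-H_{D-1}H_{D+1}=H_D^2$. This proves (a), and shows that the points of $S_D$ are isolated. With $G=Ay+By^2+y^3$, we have $\log P_*=G+O(y^{D+3})$ on $S_D$. Lemma~\ref{lem:power}(b) then bounds $A$ and $B$. Being closed, bounded and discrete, $S_D$ is finite.

Suppose that $S_D$ is empty, and put $N=D+2$. As a polynomial in $A$, $H_N$ has degree $N$, leading coefficient $1/N!$ and derivative $H_{N-1}$. Its real roots are then simple for every real $B$, so their number does not depend on $B$. As $B\to\pm\infty$, the polynomial $u\mapsto(2|B|)^{-N/2}H_N((2|B|)^{1/2}u,B)$ converges to the coefficient of $y^N$ in $\exp(uy\pm y^2/2)$. For the minus sign this is $\He_N(u)/N!$, which has $N$ simple real roots. For the plus sign it is $i^{-N}\He_N(iu)/N!$, whose roots are simple and lie on the imaginary axis. The number of real roots thus changes from $N\ge2$ to at most one, a contradiction.

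For (b), the polynomial $P_*'-G'P_*$ has degree $D+2$ and is $O(y^{D+2})$ at zero. It therefore equals $-3H_Dy^{D+2}$. Since $P_*e^{-G}\to0$ as $y\to+\infty$,
\[
P_*(y)=3H_De^{G(y)}\int_y^\infty t^{D+2}e^{-G(t)}\,dt .
\]
For even $D$ this never vanishes, and $P_*(0)=1$.

For (c), suppose that $A=0$. If $B>0$, then $H_j>0$ for all $j\ge2$, including $j=D+2$. If $B=0$, then $H_j>0$ for all multiples $j$ of $3$, and one of $D+1$, $D+2$ is such a multiple. If $B<0$, then $3H_j=(j+3)H_{j+3}+2|B|H_{j+1}$ shows successively that $H_{D-1},\dots,H_0$ are nonzero and have the sign of $H_D$. As $D\ge1$, this contradicts $H_1=A=0$.
\end{proof}

We may now define the positive constants
\[
C_D=\min_{S_D}|H_{D+3}|,\qquad T_m=\min\{\|\phi V\|:V\text{ is a monic real polynomial of degree }m\}.
\]
For example, $C_0=1$ and $C_1=3^{4/3}/4$.

\begin{theorem}\label{thm:best}
Assume (A1), (A2) and $\liminf n^{1/2}|\kappa_3|>0$, and fix $D\ge0$.
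\begin{itemize}
\item[(a)] $\Delta_{D,n}=\{1+o(1)\}\,C_D\,T_{D+3}\,|\kappa_3/6|^{(D+3)/3}\asymp n^{-(D+3)/6}$.
\item[(b)] If $D$ is even, this order is attained by everywhere positive probability densities in $\Q_D$.
\item[(c)] If $3$ does not divide $D$, every sequence in $\Q_D$ that attains this order has centers satisfying $|\mu|\asymp n^{-1/6}$.
\item[(d)] Every sequence $q_n\in\Q_D$ with $\mu=o(n^{-1/6})$ and $\tau-1=o(n^{-1/3})$ satisfies
\[
\liminf_n\ n^{(\lfloor D/3\rfloor+1)/2}\,\|\bar f_n-q_n\|>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\delta$ be the real cube root of $a_3$. By \eqref{eq:aj} and \eqref{eq:moments}, $|\delta|\asymp n^{-1/6}$ and
\begin{equation}\label{eq:dominant}
|\delta|\text{ is admissible},\qquad a_j=o(|\delta|^j)\quad(j\ge4).
\end{equation}
Using only (A1), (A2) and \eqref{eq:dominant}, we prove that
\begin{equation}\label{eq:sharp}
\Delta_{D,n}=\{1+o(1)\}\,C_D\,T_{D+3}\,|\delta|^{D+3}.
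\end{equation}
Part (a) then follows from \eqref{eq:moments}.

Write $a_1=\delta A$ and $a_2=\delta^2B$. By \eqref{eq:dominant}, $h_j/\delta^j$ is a polynomial in $(A,B)$ of degree at most $j$ whose coefficients converge to those of $H_j$. For bounded $(A,B)$, Lemma~\ref{lem:expand} gives
\begin{equation}\label{eq:W}
f_n-\psi P=\psi W+O(|\delta|^{D+4}),\qquad W=c_n\sum_{j\le D+3}h_jx^j-P,
\end{equation}
both in $\|\cdot\|$ and in $L^1$.

For the upper bound, choose a point of $S_D$ at which $H_*=H_{D+3}$ has modulus $C_D$. Choose a monic polynomial $V=\sum V_jx^j$ attaining $T_{D+3}$. By Lemma~\ref{lem:S}(a) and the implicit function theorem, there are $(A_n,B_n)$ converging to the chosen point such that
\[
h_j/\delta^j=\delta^{D+3-j}H_*V_j,\qquad j=D+1,\ D+2,
\]
because the right sides tend to zero. Take
\[
P(x)=c_n\sum_{j\le D}(h_j-\delta^{D+3}H_*V_j)x^j .
\]
Then $W/\delta^{D+3}\to H_*V$. Together with \eqref{eq:norm} and \eqref{eq:W}, this gives the upper bound in \eqref{eq:sharp}.

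Moreover $P(y/\delta)\to P_*(y)$ coefficientwise. For even $D$, the limit is positive and has exact degree $D$, so $P$ is positive on $\R$ for large $n$. By \eqref{eq:W}, $\int\psi P=1+O(|\delta|^{D+3})$. Normalizing proves (b).

For the lower bound, take any sequence in $\Q_D$ with error $O(|\delta|^{D+3})$. Lemma~\ref{lem:match} shows that $(A,B)$ is bounded. By \eqref{eq:norm} and \eqref{eq:W}, all coefficients of $W$ are $O(|\delta|^{D+3})$. Hence $h_j/\delta^j\to0$ for $j=D+1,D+2$, and every limit point of $(A,B)$ lies in $S_D$. It follows that $\liminf|h_{D+3}/\delta^{D+3}|\ge C_D$. Since $\|\phi W\|\ge c_n|h_{D+3}|T_{D+3}$, this completes the proof of \eqref{eq:sharp}. If $3$ does not divide $D$, Lemma~\ref{lem:S}(c) also gives $|a_1|\asymp|\delta|$, and \eqref{eq:center} proves (c).

In (d) we have $(A,B)\to0$. Put $m=3(\lfloor D/3\rfloor+1)>D$. Then $h_m/\delta^m\to1/(m/3)!$. Whatever $P$ is chosen, Lemma~\ref{lem:expand} and \eqref{eq:norm} bound the error below by $\{1+o(1)\}T_m|h_m|-O(|\delta|^{m+1})$, which has order $n^{-m/6}$.
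\end{proof}

\begin{remark}
The phenomenon also occurs for sampling distributions. For exponential data with prior density $1/\theta$ on the rate, the posterior is a gamma distribution with shape $n$. Its standardized form is the law of a standardized sum of $n$ independent exponential variables, to which Theorem~\ref{thm:best} therefore applies.
\end{remark}

\subsection{A lower bound for every smooth prior and parametrization}

A suitable parametrization can make $\nu_3$ vanish, and Theorem~\ref{thm:best} then no longer applies. The sampling fluctuation of $\ell_n'''$ remains, however. We show that it limits the accuracy however the higher derivatives behave.

\begin{theorem}\label{thm:barrier}
Assume (B), and suppose that $\Pr\{\ell'''(\theta_*;X)\ne0\}>0$. Then for every $D\ge0$,
\[
\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \Pr\big\{\Delta_{D,n}\le c\,n^{-(D+3)/3}\big\}=0 .
\]
In particular, for every $k\ge1$, $n^k\|\bar f_n-e_{k,n}\|$ is bounded away from zero in probability.
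\end{theorem}

\begin{proof}
Put $\alpha_j=\nu_j/(j!\,|\nu_2|^{j/2})$. Under (B), $\tilde\theta-\theta_*=O_p(n^{-1/2})$. The central limit theorem and the mean value theorem give $(\log p_n)^{(j)}(\tilde\theta)=n\nu_j+O_p(n^{1/2})$ for $j\ge2$. Hence
\begin{equation}\label{eq:alpha}
a_j=n^{-(j-2)/2}\{\alpha_j+O_p(n^{-1/2})\},\qquad j\ge3 .
\end{equation}
If $\nu_3=\nu_4=0$, a second-order Taylor expansion gives $(\log p_n)'''(\tilde\theta)=\ell_n'''(\theta_*)+O_p(1)$. In that case $na_3$ has a centered normal limit law, with variance $E\{\ell'''(\theta_*;X)^2\}/(36|\nu_2|^3)>0$.

Let $F$ be the set of complex $z$ for which some polynomial $P$ of degree at most $D$, with $P(0)=1$, has $(\lambda_3,\dots,\lambda_{D+3})$ equal to the first $D+1$ entries of $(z,0,0,\alpha_6,0,0,\dots)$. We claim that $F$ is finite. By Chevalley's theorem, the image of a complex algebraic set under a polynomial map into $\mathbb C$ is finite or has finite complement. So it suffices to show that $F$ is bounded. If $|z|\to\infty$ in $F$, replace each corresponding $P(y)$ by $P(y/z^{1/3})$. These polynomials have bounded coefficients, by Lemma~\ref{lem:power}(b). A limit polynomial has $\lambda_3=1$ and $\lambda_4=\dots=\lambda_{D+3}=0$, contradicting Lemma~\ref{lem:power}(a).

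Suppose now that the theorem fails. Then there are $\epsilon_n\to0$ such that the events $\{\Delta_{D,n}\le\epsilon_nn^{-(D+3)/3}\}$ have probability bounded away from zero along a subsequence. Intersect them with a regular event, and with the event that the remainders in \eqref{eq:alpha} for $j\le6$ are at most $Kn^{-1/2}$ in modulus. If $\alpha_3=\alpha_4=0$, require also that $na_3$ lie in a fixed compact set disjoint from $F\cup\{0\}$. For large $n$ these restrictions can be made to remove arbitrarily little probability, so the intersections are nonempty.

Choosing one sample from each intersection gives a deterministic sequence that satisfies (A1) and (A2), and satisfies \eqref{eq:alpha} for $j\le6$ with $O$ in place of $O_p$. It admits approximations in $\Q_D$ with error
\begin{equation}\label{eq:toogood}
\eta=o(n^{-(D+3)/3}).
\end{equation}
If $\alpha_3=\alpha_4=0$, we may also assume that $na_3\to z\notin F\cup\{0\}$. We derive a contradiction in each of four cases. In the last three, we apply Lemma~\ref{lem:match} with the stated $r$ and pass to a subsequence along which $\tilde P\to P_\infty$.

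\medskip\noindent\emph{Case 1: $\alpha_3\ne0$.} Theorem~\ref{thm:best}(a) contradicts \eqref{eq:toogood}.

\medskip\noindent\emph{Case 2: $\alpha_3=0$ and $\alpha_4\ne0$.} Here $r=n^{-1/4}$ is admissible, $a_j=o(r^j)$ for $j\ge5$, and $\eta=o(r^{D+4})$. By \eqref{eq:match}, $P_\infty$ has $\lambda_4=\alpha_4\neq0$ and $\lambda_5=\dots=\lambda_{D+4}=0$. This contradicts Lemma~\ref{lem:power}(a).

\medskip\noindent\emph{Case 3: $\alpha_3=\alpha_4=\alpha_5=0$.} Here $r=n^{-1/3}$ is admissible, and $(a_j/r^j)_{j\ge3}$ converges termwise to $(z,0,0,\alpha_6,0,\dots)$. Since $\eta=o(r^{D+3})$, the polynomial $P_\infty$ shows that $z\in F$, a contradiction.

\medskip\noindent\emph{Case 4: $\alpha_3=\alpha_4=0$ and $\alpha_5\ne0$.} Put $t=n^{-1/10}$ and $r=t^3$. Then
\[
\frac{a_3}{r^3}=tz+o(t),\quad\frac{a_4}{r^4}=O(t^3),\quad\frac{a_5}{r^5}=\alpha_5+O(t^5),\quad\frac{a_j}{r^j}=O(t^2)\quad(j\ge6),
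\]
so $r$ is admissible. By \eqref{eq:toogood},
\[
\eta/r^{D+3}=o(t^{1+D/3}),\qquad\eta/r^{D+4}=o(t^{D/3-2}).
\]
Thus \eqref{eq:match} gives $\lambda_3(\tilde P)=tz+o(t)$, which is impossible if $D=0$. If $D=1$, then $\tilde P=1+by$ with $b^3/3=tz+o(t)$. This forces $|\lambda_4(\tilde P)|=b^4/4\asymp t^{4/3}$, whereas \eqref{eq:match} gives $\lambda_4(\tilde P)=o(t^{4/3})$.

Let $D\ge2$, and write $P_\infty=\sum_{i\le d}b_iy^i$ with $b_d\ne0$. Among its coefficients $\lambda_3,\dots,\lambda_{D+3}$, exactly one is nonzero, namely $\lambda_5=\alpha_5$. If $D\ge6$, then $\lambda_{D+4}=0$ as well. We claim that $d=D$. Lemma~\ref{lem:power}(a), applied with $d$ in place of $D$, gives $d\ge3$ and $d\ge D-1$, and gives $d=D$ when $D\ge6$. The only alternative is therefore $d=D-1\in\{3,4\}$. In that event, \eqref{eq:newton} with $j=d+4$ and $j=d+3$ yields $b_{d-1}=b_{d-2}=0$. If $d=3$, then $P_\infty=1+b_3y^3$, so $\lambda_3\ne0$. If $d=4$, then $P_\infty=1+b_1y+b_4y^4$, and $\lambda_3=0$ forces $b_1=0$, so $\lambda_4=b_4\ne0$. Both are contradictions, and the claim follows.

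Let $v_j=\lambda_j(\tilde P)-\lambda_j(P_\infty)$. Then $v_1,v_2\to0$, $v_3=tz+o(t)$, and $v_j=o(t)$ for $4\le j\le D+3$. Put $\omega=|v_1|+|v_2|+|v_3|$. As $z\ne0$, we have $t=O(\omega)$. Exponentiating gives
\[
\tilde P(y)=P_\infty(y)(1+v_1y+v_2y^2+v_3y^3)+o(\omega)
\]
coefficientwise through degree $D+3$. The left side has degree at most $D$, and $b_D\ne0$. The coefficients of $y^{D+3}$, $y^{D+2}$ and $y^{D+1}$ show in turn that $v_3$, $v_2$ and $v_1$ are $o(\omega)$. Hence $\omega=o(\omega)$, the final contradiction.
\end{proof}

\begin{remark}
The hypothesis on $\ell'''$ cannot be dropped, since a normal location model with a normal prior has $\Delta_{D,n}=0$. Suppose that the distributions in a model are mutually absolutely continuous and that (B) holds at every true value in an interval. If, for a single $k$, the error of $e_{k,n}$ is $o_p(n^{-k})$ at all these values, then by Theorem~\ref{thm:barrier} and continuity the loglikelihood is almost surely quadratic on the interval.
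\end{remark}

\subsection{A model attaining the lower bound}

To attain the bound, we seek a cubic loglikelihood whose third derivative is random but has mean zero under every parameter value. The difficulty is to make the corresponding densities integrate to one for all $\theta$ at once. We do this with a Fourier series.

\begin{theorem}\label{thm:model}
There is a model with parameter space $[-1,1]$ whose loglikelihood is a cubic polynomial in $\theta$, strongly concave on $[-1,1]$, with the following properties. Under the uniform prior, for every true value $\theta_*\in(-1,1)$, the hypotheses of Theorem~\ref{thm:barrier} hold, and for all fixed $D\ge0$ and $k\ge1$,
\[
\Delta_{D,n}=O_p(n^{-(D+3)/3}),\qquad\|\bar f_n-e_{k,n}\|=O_p(n^{-k}).
\]
\end{theorem}

\begin{proof}
Let $\chi$ be a smooth $2\pi$-periodic function equal to $\theta^3$ on $[-1,1]$. For $c>0$ write
\[
e^{c\chi(\theta)}=u_0+\sum_{m\ge1}u_m\cos(m\theta+\xi_m),\qquad u_m\ge0,
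\]
and put $u_+=\sum_{m\ge1}u_m>0$. The $u_m$ decrease faster than every power of $m$. As $c\to0$, the left side tends to $1$ in $C^2$, so $u_0\to1$ and $u_+\to0$. Fix $c\le1/12$ with $u_0/u_+>2$, and define the nonnegative weights
\[
w_m(y)=u_m\{u_0/u_++e^{1/2}\cos(my+\xi_m)\}.
\]
An observation is a triple $(\varepsilon,m,y)$, where $\varepsilon\in\{-1,1\}$, $m\ge1$ is an integer with $u_m>0$, and $y\in\R$. Its density with respect to counting measure and Lebesgue measure is
\begin{equation}\label{eq:model}
f(\varepsilon,m,y\mid\theta)=\tfrac12\,w_m(y)\,m\,\phi\{m(y-\varepsilon\theta)\}\,\exp(-c\varepsilon\theta^3).
\end{equation}
Indeed, $\int\cos(my+\xi)\,m\,\phi\{m(y-t)\}\,dy=e^{-1/2}\cos(mt+\xi)$, so that
\[
\sum_m\int w_m(y)\,m\,\phi\{m(y-\varepsilon\theta)\}\,dy=e^{c\chi(\varepsilon\theta)}=e^{c\varepsilon\theta^3}.
\]
Thus \eqref{eq:model} is a probability density, and $\varepsilon$ is uniform on $\{-1,1\}$ under every $\theta$.

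The loglikelihood has derivatives
\[
\ell'=\varepsilon m^2(y-\varepsilon\theta)-3c\varepsilon\theta^2,\qquad\ell''=-m^2-6c\varepsilon\theta\le-\tfrac12,\qquad\ell'''=-6c\varepsilon .
\]
Since $w_m\le Cu_m$, both $m$ and $y$ have moments of all orders, and differentiation under the sum and integral gives $\nu_1=0$. By strong concavity, the posterior mode converges almost surely to $\theta_*$. Almost surely, $p_n(\theta)\le O(n^{1/2})\exp\{-n(\theta-\tilde\theta)^2/4\}$, which gives (A2). So the hypotheses of Theorem~\ref{thm:barrier} hold.

Here $\nu_3=\nu_4=0$, and $a_j=0$ for all $j\ge4$. As in the proof of Theorem~\ref{thm:barrier}, $na_3$ has a nondegenerate normal limit law. It therefore suffices to prove deterministic bounds on a regular event restricted by $K^{-1}\le n|a_3|\le K$. There \eqref{eq:dominant} holds with $|\delta|\asymp n^{-1/3}$, and \eqref{eq:sharp} gives the bound for $\Delta_{D,n}$.

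We next bound the cumulants. Consider the formal power series in $a$,
\[
M(t,a)=\sum_{i\ge0}\frac{a^i}{i!}\int x^{3i}e^{tx}\phi(x)\,dx .
\]
Integration by parts gives $\partial_tM=tM+3a\,\partial_t^2M$. Hence $J=\partial_t\log M=\sum_{i\ge0}J_i(t)a^i$ satisfies $J=t+3a(\partial_tJ+J^2)$, that is,
\[
J_0=t,\qquad J_i=3J_{i-1}'+3\sum_{l=0}^{i-1}J_lJ_{i-1-l}\quad(i\ge1).
\]
By induction, $J_i$ is a polynomial of degree at most $i+1$.

Apply Lemma~\ref{lem:expand} with $a_1=a_2=0$, $r=n^{-1/3}$ and truncation degree $3N-1$. Up to $O(n^{-N})$, each moment of $f_n/c_n$ equals the corresponding $t$-derivative of $M$ at $t=0$, with powers $a^i$, $i<N$, retained and $a=a_3$. Cumulants are smooth functions of these moments. The $j$th cumulant of $x$ is therefore
\[
\sum_{i<N}J_i^{(j-1)}(0)\,a_3^i+O(n^{-N})
\]
for every $N$. Terms with $i<j-2$ vanish. So $x$ has mean $O(n^{-1})$ and variance $1+O(n^{-1})$, and
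\begin{equation}\label{eq:cum}
\kappa_j=O(n^{-(j-2)}),\qquad j\ge3 .
\end{equation}

Finally, choose $a_1,a_2=O(n^{-1})$ so that $\psi$ is proportional to the normal density with the posterior mean and variance of $x$. Lemma~\ref{lem:expand} with truncation degree $3k-1$ gives $\bar f_n=\phi Q+O(n^{-k})$, where $\deg Q\le3k-1$. This holds uniformly and in every polynomially weighted $L^1$ norm. Integrating against $\He_j$ shows that the coefficient of $\He_j$ in $Q$ is $\int\He_j\bar f_n/j!+O(n^{-k})$. The first term is the coefficient of $t^j$ in the formal series $\exp(\sum_{i\ge3}\kappa_it^i/i!)$. By \eqref{eq:cum}, each of the finitely many cumulant products that occur in these coefficients but are omitted from \eqref{eq:edge} is $O(n^{-k})$. Hence $\|\bar f_n-e_{k,n}\|=O(n^{-k})$.
\end{proof}

\section{Relationship to Existing Posterior Approximations}

\citet{KK} take $\mu=0$ and $\tau=1$. \citet{Weng} standardizes by the maximum likelihood estimate and the observed information. When that estimate lies in $U$, it is within $O(n^{-1})$ of $\tilde\theta$, and both choices have $a_1,a_2=O(n^{-1/2})$. For a skewed posterior, both are therefore subject to Theorem~\ref{thm:best}(d).

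With suitable coefficients, both also attain that bound. Indeed, $a_j=O(n^{-\lceil j/3\rceil/2})$ then holds for every $j\ge1$, and so does the same bound for $h_j$. Lemma~\ref{lem:expand} with $r=n^{-1/6}$ and $m=3\lfloor D/3\rfloor+2$ shows that $c_n\psi\sum_{j\le D}h_jx^j$ has error $O(n^{-(\lfloor D/3\rfloor+1)/2})$. At equal degree the two standardizations thus have the same best rate, and this rate is optimal exactly when $3$ divides $D$. Table~\ref{tab:rates} compares the exponents.

\begin{table}[ht]
\caption{\label{tab:rates}Exponent $\gamma$ in the best error $n^{-\gamma}$ at degree $D$.}
\centering
\medskip
\begin{tabular}{lccccccc}
\hline
$D$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
Skewed posterior, conventional center and scale & 1/2 & 1/2 & 1/2 & 1 & 1 & 1 & 3/2\\
Skewed posterior, best center and scale & 1/2 & 2/3 & 5/6 & 1 & 7/6 & 4/3 & 3/2\\
Largest exponent under Theorem~\ref{thm:barrier} & 1 & 4/3 & 5/3 & 2 & 7/3 & 8/3 & 3\\
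\hline
\end{tabular}
\end{table}

For $D=0$, Theorem~\ref{thm:best} is a scalar counterpart, optimized over all normal densities, of the sharp error analyses of \citet{Fischer} and \citet{Katsevich}. At the same degree, Theorem~\ref{thm:barrier} shows that reparametrization in the manner of \citet{Anscombe} cannot improve on the order $n^{-1}$ while $\ell'''(\theta_*;X)$ is not almost surely zero.

The skew-symmetric approximations of \citet{Durante}, \citet{Pozza} and \citet{MaYu} contain factors that are not polynomials. They lie outside $\Q_D$, and our lower bounds make no claim about them. Nor do our results address vector parameters or degrees that grow with $n$.

\section{Example}

Both \citet{Weng} and \citet{KK} illustrate their expansions with binomial data and a beta prior. Suppose that $Y$ successes are observed in $n$ trials, that the prior is $\mathrm{Beta}(\beta_1,\beta_2)$, and that $Y/n\to\theta_*\in(0,1)$ with $\theta_*\ne1/2$. With $n'=n+\beta_1+\beta_2-2$,
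\[
\tilde\theta=\frac{Y+\beta_1-1}{n'},\qquad s^2=\frac{\tilde\theta(1-\tilde\theta)}{n'},\qquad a_3=\frac{1-2\tilde\theta}{3\{n'\tilde\theta(1-\tilde\theta)\}^{1/2}} .
\]
The hypotheses of Theorem~\ref{thm:best} hold. For degrees one and two, rate-optimal approximations to the density of $x=(\theta-\tilde\theta)/s$ can be written explicitly. Using real cube roots, put
\[
w=(3a_3)^{1/3},\qquad v=\Big\{\frac{3a_3}{2\cos(\pi/8)}\Big\}^{1/3},\qquad\rho=2\cos(3\pi/8),
\]
and normalize the following functions to have integral one:
\begin{align*}
q_1(x)&\propto\phi(x)\,(1+wx)\exp(-wx+w^2x^2/2),\\
q_2(x)&\propto\phi(x)\,(1-\rho vx+v^2x^2)\exp(\rho vx-v^2x^2/\sqrt2).
\end{align*}
In each case $a_1$ and $a_2$ equal the coefficients $\lambda_1$ and $\lambda_2$ of the polynomial factor. The linear factor has $\lambda_3=w^3/3=a_3$, so $h_2=h_3=0$. The quadratic factor has $\lambda_j=-2v^j\cos(3j\pi/8)/j$. Thus $\lambda_3=a_3$ and $\lambda_4=0$, which gives $h_3=0$ and $h_4=a_4=O(n^{-1})$. Lemma~\ref{lem:expand} and Theorem~\ref{thm:best}(a) now give
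\[
\|f_n-q_1\|\asymp n^{-2/3},\qquad\|f_n-q_2\|\asymp n^{-5/6}.
\]
Since $\rho<2$, the function $q_2$ is an everywhere positive probability density. If the normal factor is instead given the posterior mean and variance, no polynomial of degree at most two improves on the order $n^{-1/2}$. These are large-sample statements, and they do not rank the approximations at the sample size $n=5$ used in the earlier numerical comparisons.

\end{document}
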